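# Verifying a scalar diffusion from low frequency data against hidden reversible Markov alternatives

Claude

*Autonomous unpublished manuscript*

*Mathematics Subject Classification.* 62M05, 62G15, 60J60, 60J35.

*Key words and phrases.* Diffusion process, low-frequency observation, embeddability, hidden Markov process, Dirichlet form, confidence interval.

**Abstract**

A stationary process is observed at a fixed time distance $\Delta$. It is only known to be a function of some reversible Markov process on an arbitrary state space, so it may jump and need not be Markov. We show that a scalar diffusion with a monotone eigenfunction and one further nontrivial eigenfunction is characterised in this class by its marginal law and three autocorrelations. For diffusions on the real line with Lipschitz coefficients, bounded elliptic volatility and linear mean reversion we also prove stability. If the bivariate distribution functions at the lags $\Delta$ and $2\Delta$ are matched within $\varepsilon$, then expected products of smooth functions at arbitrary times are matched within $\varepsilon$, up to a logarithmic factor. Given a lower bound on the spectral gap of the hidden process, $N$ observations yield confidence intervals for these expectations that are valid over the whole class. Their length is $N^{-1/2}$, up to logarithms, whenever the process is such a diffusion. At certain other members of the class the length can only decay logarithmically.

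## 1 Introduction

A scalar diffusion

$$dY_t=b(Y_t)\,dt+\sigma(Y_t)\,dW_t \tag{1.1}$$

is usually fitted in order to be used at times for which there are no data. Derivative prices and short-term risks depend on the law in continuous time, whereas the sample $(X_{n\Delta})_{0\le n\le N}$ comes with a fixed distance $\Delta>0$.

If (1.1) is taken for granted, this extrapolation is well understood. By (Hansen, Scheinkman, and Touzi 1998), the coefficients can be read off from the invariant density and one spectral pair of the transition operator. The resulting estimator is rate-optimal on a compact interval (Gobet, Hoffmann, and Reiß 2004) and was carried over to the real line in (Reiß 2004). Later work covers Bayesian methods (Nickl and Söhl 2017), both high and low frequencies (Chorowski 2018) and higher dimensions (Nickl 2024). In (Reiß 2004) it is suggested, with a pointer to the embeddability problem, that the remaining spectral pairs should also be put to use. We use the second pair to answer the question whether the data can confirm (1.1) as a statement about continuous time.

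The generator of a reversible Markov process is identified by its transition operator (Hansen and Scheinkman 1995). Restrictions that continuous-time models impose on discrete data are studied in (Florens, Renault, and Touzi 1998), (Aït-Sahalia 2002), (Aït-Sahalia, Fan, and Peng 2009) and (Aït-Sahalia, Fan, and Jiang 2010). Such restrictions can refute a model, but they do not bound the error between the observation times when the model is accepted. The obstacle is that the operator logarithm is unstable. In the Ornstein-Uhlenbeck model, for instance, only $O(\log N)$ eigenvalues of the transition operator exceed the noise level. Logarithmic rates are familiar from Lévy processes (Neumann and Reiß 2009), and Proposition 3.4 below shows that they also occur with unobserved factors.

We show that this instability disappears at scalar diffusions. The competitors are all functions of reversible Markov processes, with no condition on the hidden state space, the jumps, the smoothness or the moments. Theorem 2.3 states that, once the first spectral pair is matched, every competitor has at least as much autocorrelation in the second eigenfunction as the diffusion, and that equality forces it to be the diffusion. Theorem 3.2 is the main result: a misfit $\varepsilon$ at the lags $\Delta$ and $2\Delta$ controls smooth expectations at all times, at the same order up to logarithms. Theorem 3.3 turns this into a confidence statement which does not presuppose the diffusion model. We are not aware of an earlier bound of this kind. Reversibility cannot simply be omitted, see Remark 3.6.

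The proof rests on three observations.

- (a) After warping the state space by the first eigenfunction, the Cauchy-Schwarz inequality shows that the diffusion has the largest possible Dirichlet form.
- (b) The defect in this inequality for the second eigenfunction controls the generator on all smooth functions.
- (c) The defect can be bounded from the two observed lags, although it is an infinitesimal quantity.

Some ingredients are borrowed. Step (a) combines the zero-bias identity for exchangeable pairs (Goldstein and Reinert 1997) with the argument for variance bounds in (Cacoullos 1982). For projections of multivariate diffusions a related eigenvalue comparison is given in (Zhang, Hartmann, and Schütte 2016). Step (b) is in the spirit of (Korovkin 1960), and for the Ornstein-Uhlenbeck process the defect is the quartic remainder known from (Döbler and Peccati 2018). Step (c) uses perturbed test functions, compare (Ethier and Kurtz 1986).

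Section 2 describes the models and the exact characterisation, Section 3 contains the stability theorem and the statistical procedure, and the proofs are in Section 4. We put $w(x)=(1+x^2)^{1/2}$ and $\|f\|_{C^3}=\max_{r\le3}\|f^{(r)}\|_\infty$. The symbol $\lesssim$ denotes an inequality up to a constant factor.

## 2 The diffusion model and its alternatives

Let $\mu$ be a positive continuous probability density on an open interval $I$ and let $S$ be positive and continuous on $I$. Consider the form $\int S(f')^2$ on all locally absolutely continuous $f\in L^2(\mu)$ for which it is finite. By a *scalar diffusion* we mean the associated stationary Markov process $Y$, with transition operators $P_t=e^{tL}$. Its generator is $Lf=\mu^{-1}(Sf')'$, where $Sf'$ vanishes at both ends of $I$, so accessible endpoints are reflecting. For (1.1) we have $S=\frac12\sigma^2\mu$ and $S'=b\mu$.

Eigenfunctions are always normalised in $L^2(\mu)$. If $Lu=-\lambda u$, then

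$$S(x)u'(x)=\lambda\int_x^{\sup I}u(s)\mu(s)\,ds. \tag{2.1}$$

This is the identity from which the spectral estimator recovers the volatility.

**2.1 Definition.** *The class $\mathcal H$ consists of all real processes $X_t=X(Z_t)$, where $Z$ is a stationary reversible Markov process on an arbitrary measurable space and $X$ is a measurable function. The transition operators $T_t=e^{tA}$ of $Z$ are assumed to be strongly continuous on $L^2(m)$, where $m$ is the law of $Z_0$. For $\gamma>0$ the subclass $\mathcal H_\gamma$ is defined by $\|T_tG\|\le e^{-\gamma t}\|G\|$ for all centred $G$.*

Norms and scalar products without index refer to $L^2(m)$. We write $\mathcal E$ for the Dirichlet form of $Z$, abbreviate $\mathcal E(G)=\mathcal E(G,G)$ and set

$$\rho_f(t)=\mathbb E[f(X_0)f(X_t)].$$

**2.2 Example.** The class $\mathcal H$ contains reversible jump processes, subordinated diffusions and coordinates of reversible diffusions in any dimension. It contains the stochastic volatility models in which a diffusion runs at a speed given by an independent reversible Markov process. It is closed under rounding and under the addition of independent members, such as rapidly fluctuating noise.

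**2.3 Theorem.** *Let the scalar diffusion $Y$ have a strictly increasing eigenfunction $u_1$ with eigenvalue $-\lambda_1$ and an eigenfunction $v$ with eigenvalue $-\lambda$, where $\lambda\notin\{0,\lambda_1\}$. Suppose that $X\in\mathcal H$ has marginal density $\mu$ and satisfies*

$$\rho_{u_1}(\Delta)=e^{-\lambda_1\Delta},\qquad \rho_{u_1}(2\Delta)=e^{-2\lambda_1\Delta}. \tag{2.2}$$

*(a) Every $f$ in the form domain of $Y$ satisfies $\mathcal E(f(X))\le\int S(f')^2$. Moreover, $\rho_v(t)\ge e^{-\lambda t}$ for all $t>0$.*

*(b) If $\rho_v(t)=e^{-\lambda t}$ for one $t>0$, then $X$ and $Y$ have the same finite-dimensional distributions.*

The diffusion built from the first spectral pair is therefore the fastest process compatible with that pair. For Markov processes one further eigenvalue settles embeddability in this diffusion.

**2.4 Corollary.** *Assume in addition that $-L$ has discrete spectrum $0=\lambda_0<\lambda_1<\cdots$. Then the min-max values of $-A$ satisfy $\lambda_k^Z\le\lambda_k$ for all $k$. Equality for a single $k\ge2$ implies that $X$ has the law of $Y$.*

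*Proof.* The inequality follows from part (a) and the min-max principle. In case of equality, the spectral subspace of $-A$ for $[0,\lambda_k)$ has dimension at most $k$. Hence some normalised $f$ in the span of the eigenfunctions $u_0,\dots,u_k$ of $L$ has $f(X)$ orthogonal to this subspace. Then $\lambda_k\le\mathcal E(f(X))\le\int S(f')^2\le\lambda_k$. Thus $f=\pm u_k$ and $Af(X)=-\lambda_kf(X)$, and part (b) applies. □

**2.5 Example.** Let $X\in\mathcal H$ have a standard normal marginal and let $\varrho=\mathbb E[X_0X_\Delta]\in(0,1)$. Taking $u_1(x)=x$ and $v(x)=(x^2-1)/\sqrt2$, we find that $X$ is an Ornstein-Uhlenbeck process if and only if

$$\mathbb E[X_0X_{2\Delta}]=\varrho^2\quad\text{and}\quad\mathbb E[X_0^2X_\Delta^2]=1+2\varrho^2 .$$

Neither equation suffices alone. The first holds for a process that is redrawn from $N(0,1)$ at Poisson times. The second holds for every Gaussian multi-factor model.

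For the quantitative results we fix $M\ge1$. Let $\mathcal D$ be the set of stationary solutions of (1.1) on $\mathbb R$ whose coefficients are Lipschitz with constant $M$ and satisfy

$$M^{-1}\le\sigma(x)\le M,\qquad |b(0)|\le M,\qquad x\,b(x)\le M-x^2/M. \tag{2.3}$$

Multimodal invariant densities are allowed. Growth bounds for the eigenfunctions and a uniform separation of the first eigenvalues will be derived from (2.3).

## 3 Construction of the confidence intervals

We compare a distance that can be estimated from the data with distances that involve all times.

**3.1 Definition.** *With $F_j^X(x,y)=\mathbb P(X_0\le x,\,X_{j\Delta}\le y)$ put*

$$d(X,Y)=\max_{j=1,2}\|F_j^X-F_j^Y\|_\infty .$$

*For $k\ge1$ put*

$$D_k(X,Y)=\sup\Big|\mathbb E\prod_{i=1}^kf_i(X_{t_i})-\mathbb E\prod_{i=1}^kf_i(Y_{t_i})\Big|,$$

*where the supremum is over all real times $0\le t_1\le\dots\le t_k$ and all $f_i$ with $\|f_i\|_{C^3}\le1$.*

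**3.2 Theorem.** *There is a constant $C$, depending only on $M$ and $\Delta$, with the following property. If $Y\in\mathcal D$, $X\in\mathcal H$ and $d(X,Y)\le\varepsilon$ for some $\varepsilon>0$, then*

$$D_k(X,Y)\le C^k\,\omega(\varepsilon)\quad\text{for all }k\ge1,\qquad \omega(\varepsilon):=\varepsilon\,(1+|\log\varepsilon|)^C .$$

The constant does not depend on $X$, and no mixing is required. Mixing enters only when $d$ is estimated. Fix $\gamma>0$, $\alpha\in(0,1)$ and $N\ge2$, and set

$$\varepsilon_N=\frac2N+K^2\Big(\frac{10}{\alpha(1-e^{-\gamma\Delta})(N-1)}\Big)^{1/2},\qquad K=1+\lceil\log_2(2N)\rceil .$$

The procedure is as follows.

1. For $j=1,2$ compute the empirical distribution function $\hat F_j$ of the pairs $(X_{n\Delta},X_{(n+j)\Delta})$, $0\le n\le N-2$.
2. Choose $\hat Y\in\mathcal D$ minimising $\hat d(Y)=\max_j\|\hat F_j-F_j^Y\|_\infty$ up to $1/N$. A countable $d$-dense subset of $\mathcal D$ permits a measurable choice.
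3. Put $\hat\varepsilon=\hat d(\hat Y)+\varepsilon_N$.
4. Report each expectation in Definition 3.1 as its value under $\hat Y$, with the margin $\pm C^k\omega(\hat\varepsilon)$.

**3.3 Theorem.** *For every $X\in\mathcal H_\gamma$, with probability at least $1-\alpha$,*

$$D_k(X,\hat Y)\le C^k\omega(\hat\varepsilon)\ \text{ for all }k\qquad\text{and}\qquad \varepsilon_N\le\hat\varepsilon\le\inf_{Y\in\mathcal D}d(X,Y)+2\varepsilon_N+\frac1N .$$

*In particular, the intervals have simultaneous coverage $1-\alpha$ over $\mathcal H_\gamma$. If $X$ also belongs to $\mathcal D$, then on the same event $\omega(\hat\varepsilon)\lesssim N^{-1/2}(\log N)^{C+2}$, with a constant depending on $M,\Delta,\gamma,\alpha$.*

The exponent $1/2$ is optimal, and short intervals are not available everywhere in $\mathcal H_\gamma$. To see this we use $\vartheta(X)=\mathbb E\cos(X_{\Delta/2}-X_0)$, which is a sum of two of the expectations above.

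**3.4 Proposition.** *Let $\alpha<1/2$ and let $I_N$ be confidence intervals for $\vartheta$ with coverage $1-\alpha$ over $\mathcal H_\gamma$. In each of the following cases there is $c>0$ such that the bound holds for large $N$ with probability at least $1/2-\alpha$.*

*(a) Under any given Ornstein-Uhlenbeck process in $\mathcal H_\gamma$ we have $|I_N|\ge cN^{-1/2}$.*

*(b) Under a certain fixed Gaussian process in $\mathcal H_\gamma$ we have $|I_N|\ge c(\log N)^{-3}$.*

**3.5 Remark.** *The geometric dependence on $k$ covers discounted payoffs. Expanding the exponential shows that $\mathbb E[\exp(-\int_0^tg(X_s)\,ds)f(X_t)]$ differs from its value under $Y$ by at most $C\|f\|_{C^3}\exp(Ct\|g\|_{C^3})\,\omega(\varepsilon)$. Likewise, for $\|f\|_{C^3}\le1$ the variance rate $h^{-1}\mathbb E(f(X_h)-f(X_0))^2$ is matched within $4C^2\omega(\varepsilon)/h$. A good fit at the distance $\Delta$ thus verifies the volatility down to time scales of order $N^{-1/2}$, up to logarithms.*

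**3.6 Remark.** *Without reversibility the theorems fail. If $\Theta$ is independent of $Y$ and uniform on $[0,\Delta)$, then $Y_{\Delta\lfloor(t+\Theta)/\Delta\rfloor}$ is a stationary step process with the same observations as $Y$, and it is a function of a Markov process. Running maxima cannot be verified even in $\mathcal H$, because frequent but very short spikes hardly change $d$. We do not know whether the logarithm in $\omega$ is necessary. The constant $C$ comes partly from a compactness argument, and we do not provide a numerical value.*

## 4 Mathematical results

For a function $G$ on the hidden state space put

$$\delta G=G(Z_t)-G(Z_0),\qquad \overline G=\tfrac12\big(G(Z_t)+G(Z_0)\big),$$

so that $\delta(FG)=\overline F\,\delta G+\overline G\,\delta F$. Let $\mathbf J[\Phi]$ be the limit of $(2t)^{-1}\mathbb E\,\Phi(Z_0,Z_t)$ as $t\downarrow0$ along a fixed ultrafilter. This functional is positive, is linear where $\mathbf J[|\Phi|]<\infty$, and obeys the Cauchy-Schwarz inequality. By the spectral theorem, $G\in L^2(m)$ lies in $\operatorname{dom}\mathcal E$ if and only if $\mathbf J[(\delta G)^2]<\infty$, and $\mathcal E(F,G)=\mathbf J[\delta F\,\delta G]$ on this domain.

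For a real function $U$ on the hidden state space let $B$ be the interval between $U(Z_0)$ and $U(Z_t)$. For locally absolutely continuous $f,g$ we introduce the Cauchy-Schwarz defect

$$Q_{f,g}=|B|\int_Bf'g'-\delta f(U)\,\delta g(U)=\frac12\iint_{B^2}\big(f'(s)-f'(r)\big)\big(g'(s)-g'(r)\big)\,dr\,ds \tag{4.1}$$

and write $Q_f=Q_{f,f}\ge0$. The first lemma replaces the chain rule.

**4.1 Lemma.** *On an interval containing the range of $U$, let $\psi$ be $C^2$, let $\beta_1,\beta_2$ be bounded and Lipschitz with $\beta_1'=-\beta_2'\psi'$, and let $\varphi'=\beta_1+\beta_2\psi'$. Assume $U,\psi(U),\varphi(U)\in\operatorname{dom}\mathcal E$. Then every bounded $G\in\operatorname{dom}\mathcal E$ satisfies*

$$\big|\mathcal E(U,\beta_1(U)G)+\mathcal E(\psi(U),\beta_2(U)G)-\mathcal E(\varphi(U),G)\big|\le4\|\beta_2'\|_\infty\,\mathbf J[Q_\psi]^{1/2}\,\mathbf J\big[\overline{G^2}(\delta U)^2\big]^{1/2}.$$

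*Proof.* We suppress the argument $U$. By the product rule the expression on the left is $|\mathbf J[R_1\delta G+R_2\overline G]|$ with

$$R_1=\overline{\beta_1}\,\delta U+\overline{\beta_2}\,\delta\psi-\delta\varphi,\qquad R_2=\delta\beta_1\,\delta U+\delta\beta_2\,\delta\psi .$$

For $p,q,s\in B$ we have

$$\beta_1(p)-\beta_1(q)+\big(\beta_2(p)-\beta_2(q)\big)\psi'(s)=\int_q^p\beta_2'(r)\big(\psi'(s)-\psi'(r)\big)\,dr .$$

Integrate in $s$ from $U(Z_0)$ to $U(Z_t)$. Taking the two endpoints for $p$ and $q$ gives $R_2$. Taking $q=s$ and averaging over the two endpoints $p$ gives $R_1$. Therefore

$$|R_i|\le\|\beta_2'\|_\infty\iint_{B^2}|\psi'(s)-\psi'(r)|\,dr\,ds\le\|\beta_2'\|_\infty|\delta U|\sqrt{2Q_\psi}.$$

It remains to use $(|\delta G|+|\overline G|)^2\le8\,\overline{G^2}$ and the Cauchy-Schwarz inequality. □

*Proof of Theorem 2.3.* As $u_1$ is increasing and centred, (2.1) shows that $u_1'$ is continuous and positive. We may thus replace $X,Y$ by $u_1(X),u_1(Y)$ and keep the notation $I,\mu,S$. Now $u_1(y)=y$, and we write $U$ for $X$ and $\psi$ for $v$. In this scale

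$$S(y)=\lambda_1\mathbb E[U\mathbf 1_{U>y}],\qquad Lf=af''-\lambda_1yf',\qquad a=S/\mu .$$

In particular $S\in C^1$ and $\psi\in C^2$.

(a) Condition (2.2) gives $\|T_\Delta U-e^{-\lambda_1\Delta}U\|^2=0$, hence $AU=-\lambda_1U$ by the spectral theorem. For $y\in I$ reversibility yields

$$\mathbb E\big[|B|\mathbf 1_{y\in B}\big]=\mathbb E[\delta U\,\delta\mathbf 1_{U>y}]=2(1-e^{-\lambda_1t})S(y)/\lambda_1 .$$

We multiply by $f'(y)^2/(2t)$, integrate over $y$ and let $t\downarrow0$. By (4.1) this gives

$$\mathcal E(f(U))+\mathbf J[Q_f]=\int S(f')^2 , \tag{4.2}$$

which proves the first claim. Jensen's inequality for the spectral measure of $\psi(U)$ then shows $\rho_\psi(t)\ge\exp(-t\mathcal E(\psi(U)))\ge e^{-\lambda t}$.

(b) Equality in both steps forces $A\psi(U)=-\lambda\psi(U)$ and $\mathbf J[Q_\psi]=0$. Let $\varphi''=\beta_2\psi''$ with $\beta_2\in C_c^1(I)$, and put $\beta_1=\varphi'-\beta_2\psi'$. Lemma 4.1 applies and gives

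$$\mathcal E(\varphi(U),G)=\langle\lambda_1U\beta_1(U)+\lambda\psi(U)\beta_2(U),G\rangle$$

for all bounded $G\in\operatorname{dom}\mathcal E$. These $G$ are dense in the form domain, so

$$A\varphi(U)=(a\varphi''-\lambda_1y\varphi')(U). \tag{4.3}$$

The zeros of $\psi''$ are isolated. Indeed, $\zeta=a\psi''=\lambda_1y\psi'-\lambda\psi$ is $C^1$, and at a zero we have $\zeta'=(\lambda_1-\lambda)\psi'$. If this vanished too, then $\psi=\psi'=0$ at that point and $\psi\equiv0$.

Now let $\varphi$ be any function with $\varphi'\in C_c^1(I)$. We can approximate $\varphi''$ in $L^2(dy)$ by functions $\beta_2\psi''$ supported in a fixed compact set. Take their double primitives equal to $\varphi$ near the left end of $I$. These converge in $L^2(\mu)$, and so do the right-hand sides of (4.3). Since $A$ is closed, $A\varphi(U)=(L\varphi)(U)$.

The functions $(1-L)\varphi$ with such $\varphi$ are dense in $L^2(\mu)$. For if $g$ is orthogonal to them, compactly supported $\varphi$ show that $(Sg')'=g\mu$. Functions $\varphi$ equal to $0$ near one end and to $1$ near the other show that $Sg'\to0$ at both ends. Suppose $g(y_0)>0$. If $g'(y_0)\ge0$, then $Sg'$ is positive and increasing to the right of $y_0$, a contradiction. The case $g'(y_0)\le0$ is symmetric. The same applies to $-g$, so $g=0$.

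Hence the isometry $g\mapsto g(U)$ intertwines $(1-L)^{-1}$ and $(1-A)^{-1}$. By functional calculus $T_t[g(U)]=(P_tg)(U)$ for all $g\in L^2(\mu)$. Iterating this identity gives the finite-dimensional distributions. □

We turn to $Y\in\mathcal D$. Put

$$\|f\|_{k,p}=\max_{r\le k}\|f^{(r)}/w^p\|_\infty ,$$

where the highest derivative may be a weak one. We call $f$ *$k$-tame* if $\|f\|_{k,p}\le c$, with $p$ and $c$ depending only on $M$, $\Delta$ and the corresponding bounds for the functions in the hypothesis at hand. Constants in $\lesssim$ have the same dependence. The operator $L$ maps 3-tame functions to 1-tame functions. Conversely, if $f\in\operatorname{dom}L$ and both $f$ and $Lf$ are 1-tame, then $f$ is 3-tame, because $f''=2(Lf-bf')/\sigma^2$.

By (2.3), $\mu$ has uniformly sub-Gaussian tails and is uniformly positive on compact sets. The identity $-\int xbf^2\mu=\int(f^2+2xff')S$ for compactly supported $f$ gives $\int x^2f^2\mu\lesssim\int(f^2+(f')^2)\mu$. So the form domain embeds compactly into $L^2(\mu)$ and the spectrum is discrete. By Sturm's oscillation theorem (Weidmann 1987, Section 14), the eigenvalues $0=\lambda_0<\lambda_1<\cdots$ of $-L$ are simple and the eigenfunction $u_j$ has exactly $j$ zeros, all of them sign changes. We take $u_j$ positive near $+\infty$ and abbreviate $P=P_\Delta$ and $\kappa_j=e^{-\lambda_j\Delta}$.

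**4.2 Lemma.** *The following statements hold uniformly over $\mathcal D$.*

*(a) We have $\lambda_3\lesssim1$ and $\lambda_{j+1}-\lambda_j\gtrsim1$ for $j\le2$. The functions $u_1,u_2,u_3$ are 3-tame.*

*(b) The function $u_1$ is an increasing bijection of $\mathbb R$ with a 3-tame inverse. The function $\psi=u_2\circ u_1^{-1}$ satisfies $\psi''>0$, and $1/\psi''$ is 1-tame.*

*(c) If $g$ is 3-tame and $g^\perp=g-\sum_{j\le2}\langle g,u_j\rangle_\mu u_j$, then $e^{\lambda_3t}P_tg^\perp$ is 3-tame uniformly in $t\ge0$.*

*(d) If $g$ is 3-tame and $i\in\{1,2\}$, then $g=\langle g,u_i\rangle_\mu u_i+(P-\kappa_i)h$ for a 3-tame $h$.*

*Proof.* For $p\ge1$, (2.3) gives $Lw^p\le c_p-\frac p{2M}w^p$ and thus $P_tw^p\le e^{-pt/(2M)}w^p+c_p'$. For continuous $f$ and each fixed integer $p\ge0$ we have

$$\sup_t\|P_tf\|_{0,p}\lesssim\|f\|_{0,p},\qquad\|Pf\|_{1,p}\lesssim\|f\|_{0,p},\qquad\sup_t\|P_tf\|_{1,p}\lesssim\|f\|_{1,p}. \tag{4.4}$$

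The first bound is now immediate. The second follows from the estimate $|(Pf)'|\lesssim(Pf^2)^{1/2}$ given by the Bismut formula (Elworthy and Li 1994). Its constant involves only $\Delta$ and the Lipschitz and ellipticity bounds, so it extends from mollified coefficients. The third bound follows for $t\le\Delta$ from the Lipschitz dependence in $L^2$ of the solution on its starting point, and for $t>\Delta$ from the other two.

(a) Four test functions with disjoint compact supports give $\lambda_3\lesssim1$. For large $p$ we therefore have $Pw^p\le\frac12\kappa_3w^p$ outside a fixed compact interval. Inside that interval $|Pf|\lesssim\|f\|_\mu$, by $\int S((Pf)')^2\lesssim\|f\|_\mu^2$ and the Sobolev inequality. Hence

$$\|Pf\|_{0,p}\le\tfrac12\kappa_3\|f\|_{0,p}+c\|f\|_\mu . \tag{4.5}$$

If $j\le3$ and $f\perp u_0,\dots,u_{j-1}$, iteration yields

$$\|P^nf\|_{0,p}\lesssim\kappa_j^n\|f\|_{0,p}. \tag{4.6}$$

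Suppose that $u_0,\dots,u_{j-1}$ have finite norm $\|\cdot\|_{0,p}$. Then there is such an $f$ of finite norm with $\langle f,u_j\rangle_\mu=1$. Since $\kappa_j^{-n}P^nf\to u_j$ in $L^2(\mu)$, also $\|u_j\|_{0,p}<\infty$. Applying (4.5) to $u_j$ makes this bound uniform. By (4.4) $u_j$ is 1-tame, and by $Lu_j=-\lambda_ju_j$ it is 3-tame.

The set $\mathcal D$ is compact under locally uniform convergence of the coefficients. Along a convergent sequence we may extract limits of $\lambda_j$, and of $u_j$ in $C^2_{\rm loc}$, for $j\le3$. By dominated convergence the limits are orthonormal eigenfunctions of the limiting operator, with nondecreasing eigenvalues. The $j$-th of them has at most $j$ sign changes, so it is the $j$-th eigenfunction, with the same sign pattern. Thus $\lambda_j$ and $u_j$ depend continuously on $Y$, and compactness gives the uniform gaps.

(b) The flux $Su_j'$ vanishes at $\pm\infty$ and has derivative $-\lambda_ju_j\mu$. The sign patterns of $u_1$ and $u_2$ therefore show that $u_1'>0$ and that $u_2'$ changes sign exactly once, from negative to positive. Put $\Omega=\lambda_1u_1u_2'-\lambda_2u_2u_1'$. The eigenvalue equations give

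$$\psi''\circ u_1=\frac{2\Omega}{\sigma^2(u_1')^3},\qquad(S\Omega)'=-(\lambda_2-\lambda_1)Su_1'u_2' .$$

So $S\Omega$ first increases and then decreases. It vanishes at $\pm\infty$, whence $\Omega>0$.

By compactness of $\mathcal D$, the functions $u_1'$ and $\Omega$ are uniformly positive on compact sets. By compactness and the monotonicity just shown, there is a common $x_0\ge1$ with $|u_1|,u_2\gtrsim1$ on $\{|x|\ge x_0\}$. For $x\ge x_0$, both $S$ and $\mu$ are comparable to $S(x)$ on $[x,x+1/x]$, because $|S'/S|\lesssim w$. Now (2.1) gives $u_j'(x)\gtrsim u_j(x)/x$ for $j=1,2$. Consequently $u_1(x)\gtrsim x^c$ for some $c>0$, and $u_j'(x)\gtrsim1/x$. Integrating $(S\Omega)'$ over $[x,\infty)$ gives $\Omega(x)\gtrsim x^{-3}$. The left tail is symmetric. Together with (a), these polynomial lower bounds prove (b).

(c) By (4.4) and (4.6), $e^{\lambda_3t}P_tg^\perp$ and $e^{\lambda_3t}LP_tg^\perp=e^{\lambda_3t}P_t(Lg)^\perp$ are both uniformly 1-tame.

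(d) By (a) and (c) we can take

$$h=\sum_{j\le2,\,j\ne i}\frac{\langle g,u_j\rangle_\mu}{\kappa_j-\kappa_i}\,u_j-\sum_{n\ge0}\kappa_i^{-n-1}P^ng^\perp .\qquad\square$$

From now on let $X\in\mathcal H$, $Y\in\mathcal D$ and $d(X,Y)\le\varepsilon\le1$. We write $a\preceq b$, or $a=\tilde O(b)$, if $|a|\le c(1+|\log\varepsilon|)^c\,b$, where $c$ depends only on $M$, $\Delta$ and tameness bounds.

We warp both processes by $u_1$. This leaves $d$ unchanged and, by Lemma 4.2, preserves tameness of order at most three. In the new scale $u_1(y)=y$, $u_2=\psi$ and $Lf=af''-\lambda_1yf'$. Choose $R\preceq1$ with $\mathbb P(|Y_0|>R)\le\varepsilon^2$, and let $\xi=(-R)\vee X\wedge R$. We put $T=T_\Delta$ and

$$e_t(g)=T_t[g(\xi)]-(P_tg)(\xi).$$

The function $\xi$ need not have finite energy. We therefore regularise the two eigenfunctions by the hidden semigroup:

$$U_i=\kappa_i^{-1}T[u_i(\xi)]=u_i(\xi)+\kappa_i^{-1}e_\Delta(u_i),\qquad r_i=(A+\lambda_i)U_i,\qquad i=1,2 .$$

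Then $U_i\in\operatorname{dom}A$ and $\|U_i\|_\infty\preceq1$. From here on $U=U_1$, also in (4.1), and $V=U_2-\psi(U)$. On the ranges of $\xi$ and $U$, every $k$-tame function and its first $k$ derivatives are $\preceq1$. The total defect

$$\mathfrak d=\mathbf J[Q_\psi]+\mathcal E(V)$$

is finite. Its first term measures jumps, and its second term measures dependence on hidden factors.

**4.3 Lemma.** *Let $f,g$ be 1-tame and $\varphi$ be 2-tame. Then*

$$\|e_\Delta(g)\|^2+|\langle f(\xi),e_\Delta(g)\rangle|+|\langle f(\xi),Te_\Delta(g)\rangle|\preceq\varepsilon, \tag{4.7}$$

$$\|f(U)-f(\xi)\|^2+\|V\|^2+\|r_i\|^2+|\langle r_i,u_i(\xi)\rangle|\preceq\varepsilon, \tag{4.8}$$

$$|\langle f(\xi),\varphi(U)-\varphi(\xi)\rangle|+\Big|\mathbb E\varphi(U)-\int\varphi\,d\mu\Big|\preceq\varepsilon. \tag{4.9}$$

*Proof.* We have $f(\xi)=f(R)-\int_{-R}^Rf'(s)\mathbf 1_{X\le s}\,ds$, and likewise for $g$. So $d(X,Y)\le\varepsilon$ allows us to replace $X$ by $Y$ in mixed moments at the lags $0,\Delta,2\Delta$. By the Cauchy-Schwarz inequality, removing the truncation of $Y$ costs $O(\varepsilon)$. Thus

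$$\langle f(\xi),T^j[g(\xi)]\rangle=\langle f,P^jg\rangle_\mu+\tilde O(\varepsilon),\qquad j=0,1,2. \tag{4.10}$$

Since $T$ is selfadjoint,

$$\|e_\Delta(g)\|^2=\langle g(\xi),T^2[g(\xi)]\rangle-2\langle(Pg)(\xi),T[g(\xi)]\rangle+\|(Pg)(\xi)\|^2 .$$

The main terms from (4.10) cancel here and in the other two expressions in (4.7).

The first two bounds in (4.8) follow from $U_i-u_i(\xi)=\kappa_i^{-1}e_\Delta(u_i)$. Next, $r_i=\chi(T)e_\Delta(u_i)$ with

$$\chi(x)=\frac{x\log(x/\kappa_i)}{\Delta\kappa_i(x-\kappa_i)} .$$

On $[0,1]$ this function is bounded and satisfies $|\chi(x)-\chi(\kappa_i)|\lesssim|x-\kappa_i|$. As $e_\Delta(u_i)=(T-\kappa_i)[u_i(\xi)]$, we get $\|r_i\|^2\preceq\varepsilon$ and

$$\langle r_i,u_i(\xi)\rangle=\chi(\kappa_i)\langle e_\Delta(u_i),u_i(\xi)\rangle+O(\|e_\Delta(u_i)\|^2)=\tilde O(\varepsilon).$$

Finally, $\varphi(U)-\varphi(\xi)=\kappa_1^{-1}\varphi'(\xi)e_\Delta(u_1)+\tilde O(e_\Delta(u_1)^2)$. Together with (4.7) and (4.10) this gives (4.9). □

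**4.4 Proposition.** *If $\varphi$ is 3-tame and $G\in\operatorname{dom}\mathcal E$ is bounded, then*

$$\big|\mathcal E(\varphi(U),G)+\langle(L\varphi)(U),G\rangle\big|\preceq(\varepsilon+\mathfrak d)^{1/2}\,\mathcal N(G),\qquad\mathcal N(G):=\mathcal E(G)^{1/2}+\|G\|+\sqrt\varepsilon\,\|G\|_\infty .$$

*Proof.* Put $H=\mathbf J[\overline{G^2}(\delta U)^2]$. The product rule gives $\mathcal E(U,UG^2)=H+2\mathbf J[\overline U\,\overline G\,\delta G\,\delta U]$. Hence

$$H\le|\langle\lambda_1U-r_1,UG^2\rangle|+2\|U\|_\infty H^{1/2}\mathcal E(G)^{1/2}.$$

By (4.8) the first term is $\preceq\|G\|^2+\sqrt\varepsilon\|G\|_\infty\|G\|$. It follows that $H^{1/2}\preceq\mathcal N(G)$.

By Lemma 4.2(b), the functions $\beta_2=\varphi''/\psi''$ and $\beta_1=\varphi'-\beta_2\psi'$ are 1-tame. They satisfy $\beta_1'=-\beta_2'\psi'$ and $L\varphi=-\lambda_1y\beta_1-\lambda_2\psi\beta_2$. The product rule also gives $\mathcal E(\beta_2(U)G)\preceq\mathcal E(G)+H$. We apply Lemma 4.1 on $[-\|U\|_\infty,\|U\|_\infty]$ and insert $\psi(U)=U_2-V$. Since $\mathbf J[Q_\psi]$ and $\mathcal E(V)$ are at most $\mathfrak d$,

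$$\mathcal E(\varphi(U),G)=\sum_{i=1,2}\mathcal E(U_i,\beta_i(U)G)+\tilde O\big(\sqrt{\mathfrak d}\,\mathcal N(G)\big).$$

The sum equals $\sum_i\langle(\lambda_iU_i-r_i)\beta_i(U),G\rangle$. By (4.8) this is $-\langle(L\varphi)(U),G\rangle+\tilde O(\sqrt\varepsilon\|G\|)$. □

A direct use of (4.8) would only give $\mathfrak d\preceq\sqrt\varepsilon$. To reach the order $\varepsilon$ we feed Proposition 4.4 back into the estimate of the defect.

**4.5 Proposition.** *We have $\mathfrak d\preceq\varepsilon$. Moreover, for 3-tame $f$ and $g$,*

$$\mathcal E(f(U),g(U))=-\langle f,Lg\rangle_\mu+\tilde O(\varepsilon). \tag{4.11}$$

*Proof.* Put $\eta=\sqrt{\varepsilon(\varepsilon+\mathfrak d)}\ge\varepsilon$. We first claim that

$$|\langle r_i,g(U)\rangle|\preceq\eta\qquad\text{for 3-tame }g\text{ and }i=1,2. \tag{4.12}$$

By (4.8) we may replace $g(U)$ by $g(\xi)$. Decompose $g$ as in Lemma 4.2(d). The multiple of $u_i$ is covered by (4.8). Further, $((P-\kappa_i)h)(\xi)=(T-\kappa_i)[h(\xi)]-e_\Delta(h)$ and $|\langle r_i,e_\Delta(h)\rangle|\preceq\varepsilon$. It remains to bound $\langle(T-\kappa_i)r_i,h(\xi)\rangle$.

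Since $A$ and $T$ commute, $\kappa_i(T-\kappa_i)r_i=(A+\lambda_i)G$ with $G=Te_\Delta(u_i)$. The operator $AT$ is bounded by $1/\Delta$, so $\|AG\|+\mathcal N(G)\preceq\sqrt\varepsilon$. Using (4.8), Proposition 4.4 and (4.8) again, we obtain

$$\begin{aligned}\langle(A+\lambda_i)G,h(\xi)\rangle&=\langle(A+\lambda_i)G,h(U)\rangle+\tilde O(\varepsilon)\\&=\langle G,(Lh+\lambda_ih)(U)\rangle+\tilde O(\eta)\\&=\langle G,(Lh+\lambda_ih)(\xi)\rangle+\tilde O(\eta).\end{aligned}$$

The last scalar product is $\tilde O(\varepsilon)$ by (4.7). This proves (4.12).

Let $F(y)=\int_0^y(\psi')^2$, a 3-tame function. By (4.1), $\mathbf J[Q_\psi]=\mathcal E(U,F(U))-\mathcal E(\psi(U))$. When we add $\mathcal E(V)$, the unknown energy $\mathcal E(\psi(U))$ cancels:

$$\begin{aligned}\mathfrak d&=\mathcal E(U,F(U))+\mathcal E(U_2,U_2-2\psi(U))\\&=\mathbb E\big[\lambda_1UF(U)-\lambda_2\psi(U)^2\big]+\lambda_2\|V\|^2-\langle r_1,F(U)\rangle+\langle r_2,\psi(U)-V\rangle .\end{aligned}$$

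Under the diffusion, $\lambda_1\int yF\,d\mu=\int SF'=\lambda_2\int\psi^2\,d\mu$. Hence (4.8), (4.9) and (4.12) give $\mathfrak d\preceq\sqrt{\varepsilon(\varepsilon+\mathfrak d)}$. As $\mathfrak d$ is finite, $\mathfrak d\preceq\varepsilon$.

For (4.11) let $\Phi(y)=\int_0^yf'g'$, again 3-tame. On $[-\|U\|_\infty,\|U\|_\infty]$ we have $|f''|+|g''|\preceq\psi''$, so that $|Q_{f,g}|\preceq Q_\psi$ by (4.1). Therefore

$$\mathcal E(f(U),g(U))=\mathcal E(U,\Phi(U))+\tilde O(\varepsilon)=\lambda_1\int y\Phi\,d\mu+\tilde O(\varepsilon),$$

by (4.9) and (4.12). The main term equals $\int Sf'g'=-\langle f,Lg\rangle_\mu$. □

**4.6 Proposition.** *For 3-tame $\varphi$ and $g$,*

$$\sup_{t\ge0}\|e_t(\varphi)\|^2\preceq\varepsilon,\qquad\sup_{t\ge0}|\langle g(\xi),e_t(\varphi)\rangle|\preceq\varepsilon .$$

*Proof.* Write $\varphi_t=P_t\varphi$ and $g_t=P_tg$. These functions are uniformly 3-tame by Lemma 4.2(c). We begin with $t\le\Delta$ and put $G_t=T_t[\varphi(U)]-\varphi_t(U)$. Then $G_0=0$ and $\|G_t\|_\infty\preceq1$, and for $t>0$

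$$\frac12\frac d{dt}\|G_t\|^2=-\mathcal E(G_t)-\big[\mathcal E(\varphi_t(U),G_t)+\langle(L\varphi_t)(U),G_t\rangle\big]\le-\frac12\mathcal E(G_t)+\frac12\|G_t\|^2+\tilde O(\varepsilon).$$

Here we used Propositions 4.4 and 4.5 and Young's inequality, which puts all logarithmic factors on $\varepsilon$. Gronwall's lemma yields

$$\sup_{t\le\Delta}\|G_t\|^2+\int_0^\Delta\mathcal N(G_t)^2\,dt\preceq\varepsilon . \tag{4.13}$$

Differentiating $s\mapsto\langle g_{t-s}(U),G_s\rangle$ gives

$$\begin{aligned}-\langle g(U),G_t\rangle={}&\int_0^t\big[\mathcal E(g_{t-s}(U),G_s)+\langle(Lg_{t-s})(U),G_s\rangle\big]ds\\&+\int_0^t\big[\mathcal E(g_{t-s}(U),\varphi_s(U))+\langle g_{t-s}(U),(L\varphi_s)(U)\rangle\big]ds .\end{aligned}$$

The first integral is $\tilde O(\varepsilon)$ by Proposition 4.4 and (4.13). By (4.11) the second equals $\mathbb Eq(U)-\int q\,d\mu+\tilde O(\varepsilon)$, where $q=\int_0^tg_{t-s}L\varphi_s\,ds$. Since $L\varphi_s=\partial_s\varphi_s$, an integration by parts in $s$ shows

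$$q'=g\varphi_t'-g_t\varphi'+\int_0^t\big(g_{t-s}'L\varphi_s+\varphi_s'Lg_{t-s}\big)\,ds .$$

The right-hand side is 1-tame. So $q$ is 2-tame and (4.9) applies. With (4.8) and (4.13) we conclude that $|\langle g(\xi),G_t\rangle|\preceq\varepsilon$.

To return from $U$ to $\xi$, note that

$$e_t(\varphi)=G_t-T_t[\varphi(U)-\varphi(\xi)]+[\varphi_t(U)-\varphi_t(\xi)].$$

This gives the norm bound for $t\le\Delta$. The bound on the scalar product then follows from (4.8), (4.9) and the identity

$$\langle g(\xi),T_sG\rangle=\langle g_s(\xi),G\rangle+\langle e_s(g),G\rangle,\qquad G\in L^2(m). \tag{4.14}$$

For $t=n\Delta+s$ with $0\le s<\Delta$ we use the telescoping sum

$$e_t(\varphi)=\sum_{j<n}T_{t-(j+1)\Delta}\,e_\Delta(P^j\varphi)+e_s(P^n\varphi).$$

The map $e_\Delta$ is linear and vanishes on constants, and $\kappa_1^{-j}(P^j\varphi-\int\varphi\,d\mu)$ is uniformly 3-tame by Lemma 4.2. The sum is thus dominated by a geometric series, and the norm bound holds for all $t$. Applying (4.14) to each summand then gives the second bound for all $t$. □

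*Proof of Theorem 3.2.* Since $D_k\le2$, we may assume $\varepsilon\le1$. Put $s_j=t_{j+1}-t_j$ and define

$$g_1=f_1,\quad g_{j+1}=f_{j+1}P_{s_j}g_j,\qquad h_k=f_k,\quad h_j=f_jP_{s_j}h_{j+1}.$$

To bound these functions, consider in the original scale the norm $\|f\|_*=\|f\|_{1,0}+\|Lf\|_{1,1}$. From $f''=2(Lf-bf')/\sigma^2$ we get

$$\|f\|_{2,1}+\|f\|_{3,2}\lesssim\|f\|_*\lesssim\|f\|_{C^3}.$$

The formula $L(fg)=fLg+gLf+\sigma^2f'g'$ shows $\|fg\|_*\lesssim\|f\|_*\|g\|_*$, and (4.4) shows $\sup_t\|P_tf\|_*\lesssim\|f\|_*$. Hence, for some $c_0\ge1$, all functions $c_0^{-k}g_j$ and $c_0^{-k}h_j$ are 3-tame with bounds independent of $k$ and of the times.

We pass to the warped scale and put $\Lambda_1=f_1(\xi)$ and $\Lambda_{j+1}=f_{j+1}(\xi)T_{s_j}\Lambda_j$. The Markov property and the reversibility of $Z$ give the telescoping identity

$$\mathbb E\prod_{j=1}^kf_j(\xi(Z_{t_j}))=\mathbb E\Lambda_k=\mathbb Eh_1(\xi)+\sum_{j<k}\langle\Lambda_j,e_{s_j}(h_{j+1})\rangle .$$

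As $|f_j|\le1$, Proposition 4.6 yields

$$\|\Lambda_j-g_j(\xi)\|\le\sum_{i<j}\|e_{s_i}(g_i)\|\preceq kc_0^k\sqrt\varepsilon .$$

Splitting $\Lambda_j$ accordingly and using both parts of Proposition 4.6, we see that each summand is $\tilde O(kc_0^{2k}\varepsilon)$. By (4.10), $\mathbb Eh_1(\xi)$ is within $\tilde O(c_0^k\varepsilon)$ of $\int h_1\,d\mu=\mathbb E\prod_jf_j(Y_{t_j})$. Finally, $\mathbb P(\xi\ne X)\le3\varepsilon$, so removing the truncation costs at most $6k\varepsilon$. □

*Proof of Theorem 3.3.* Cut $\mathbb R$ at the quantiles of order $i/N$ of $X_0$. This gives fewer than $2N$ consecutive cells, each a single point or an open interval of mass at most $1/N$. By monotonicity, $\|\hat F_j-F_j^X\|_\infty\le\Gamma_j+2/N$, where $\Gamma_j$ is the largest deviation of the empirical from the true probability over products of two initial segments of cells.

Each such product is a disjoint union of dyadic rectangles of cells, with at most one from each of $K^2$ dyadic partitions of the plane. By the spectral gap, indicators of pairs whose indices differ by $i\ge2$ have correlation at most $e^{-\gamma\Delta(i-2)}$. The empirical probability of a rectangle of mass $p$ therefore has variance at most $5p/((1-e^{-\gamma\Delta})(N-1))$. The Cauchy-Schwarz inequality and summation over all dyadic rectangles give

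$$\mathbb E\Gamma_j^2\le\frac{5K^4}{(1-e^{-\gamma\Delta})(N-1)} .$$

So $\max_j\|\hat F_j-F_j^X\|_\infty\le\varepsilon_N$ with probability at least $1-\alpha$. On this event $|\hat d(Y)-d(X,Y)|\le\varepsilon_N$ for all $Y\in\mathcal D$. This gives the upper bound on $\hat\varepsilon$ as well as $d(X,\hat Y)\le\hat\varepsilon$, and Theorem 3.2 applies. □

*Proof of Proposition 3.4.* Suppose that the observations of $X^0,X^1\in\mathcal H_\gamma$ have total variation distance at most $1/2-\alpha$. Then, under $X^0$, the interval $I_N$ contains both values of $\vartheta$ with probability at least $1/2-\alpha$.

We use Gaussian processes with equal means. If the spectral density of the first sampled sequence is bounded below and that of the second differs from it uniformly by a small $\tau$, then the Kullback-Leibler divergence is $O(N\tau^2)$. Indeed, the eigenvalues of one covariance matrix relative to the other are $1+O(\tau)$.

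(a) Let $X^0$ be the given process and $X^1=X^0+\sqrt\tau\,Y'$, where $Y'$ is an independent centred Ornstein-Uhlenbeck process with variance one and rate $\gamma$. This multiplies $\vartheta$ by $\exp(-\tau(1-e^{-\gamma\Delta/2}))$. Take $\tau$ to be a small multiple of $N^{-1/2}$.

(b) Put $\kappa=e^{-\gamma\Delta}$. For a probability density $\pi$ on $(0,1)$ consider the centred stationary Gaussian process with covariance

$$c_\pi(t)=\int_0^1(\kappa x)^{|t|/\Delta}\pi(x)\,dx .$$

It belongs to $\mathcal H_\gamma$. The hidden process is the infinite-dimensional Ornstein-Uhlenbeck process whose semigroup is the second quantisation of multiplication by $(\kappa x)^{t/\Delta}$ on $L^2(\pi)$, see (Janson 1997, Chapter 4). We have $\vartheta=\exp(c_\pi(\Delta/2)-1)$.

Let $X^0$ correspond to $\pi=1$ and $X^1$ to $\pi=1+p_n$, where $p_n$ is the Legendre polynomial of degree $n\ge1$ on $[0,1]$, normalised by $\max|p_n|=1$. The covariances at the lag $j\Delta$ agree for $0\le j<n$ and differ by at most $\kappa^j$ for $j\ge n$. Both spectral densities are mixtures of autoregressive ones with coefficient at most $\kappa$, so they are bounded below. Thus $\tau\lesssim\kappa^n$, and for $n=\lceil\log N/(\gamma\Delta)\rceil$ the divergence tends to zero. On the other hand, Rodrigues' formula gives

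$$\Big|\int_0^1\sqrt x\,p_n(x)\,dx\Big|=\frac2{(2n-1)(2n+1)(2n+3)} .$$

The two values of $\vartheta$ therefore differ by at least $c(\log N)^{-3}$. □
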